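# Non-adaptive Group Testing with General Correlation: The Exact Cost of Blind Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of non-adaptive group tests needed for independent infections is known exactly. No comparable result is known when the infected set is drawn from an arbitrary distribution on the edges of a hypergraph, as in the model of Nikpey, Sarkar and Saeedi Bidokhti. We prove one for *blind* designs, which treat the nodes symmetrically and leave the correlation to the decoder. These include the standard random designs. Our only assumption is that the number of infections is of order $u$, where $n^{\theta}\le u\le n^{1-\theta}$.

The optimal number of tests is given by a formula in two properties of the infected edge. One is the information needed to complete the edge from a part of it. The other is a Kahn–Kalai expectation threshold. The formula is accurate up to a factor $1+\delta$ and an additive $O_\delta(u\sqrt{\log n})$. It holds edge by edge, so it covers both non-adaptive and semi-non-adaptive testing. For random hypergraphs we evaluate it in closed form and show that it is the sharp threshold over all non-adaptive designs, blind or not.

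## 1 Introduction

Group testing finds the infected members of a population by testing pools, where a pool is positive exactly when it contains an infected node [Dor43, AJS19]. Tests take time, so one would like to fix the pools in advance. For independent infections the cost of doing so is well understood. With $d=n^{\vartheta}$ infections among $n$ nodes, exact recovery has a sharp threshold at

$$\max\Big\{d\log_2\frac nd,\ \frac{d\ln d}{(\ln 2)^2}\Big\}\tag{1}$$

tests [CGHL21]. The first term is the entropy. The second ensures that no infected node is hidden behind the others.

Real infections are dependent, and each application suggests its own model. Nikpey, Sarkar and Saeedi Bidokhti [NSS24] treat all such models at once, by drawing the infected set $X$ from an arbitrary distribution on the edges of a hypergraph. With at most $u$ infections, they find $X$ adaptively with $O(H(X)+u)$ tests. They also introduce *semi-non-adaptive group testing* (SNAGT), in which the pools are fixed in advance and only the decision to stop depends on the results. For random pools they prove the bound $O(uH(X)+u\log n)$. They ask for tighter bounds that reflect the correlation structure, and for non-adaptive algorithms.

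In this work we find what replaces (1) for a general prior. We optimize over all designs that assign nodes to the columns of a test matrix at random. The matrix and the decoder may depend on the prior in any way. The answer is not determined by the entropy and the number of infections. For example, deleting possible infected sets at random can leave both unchanged to first order and still change the threshold by an arbitrarily large constant factor.

The rest of this section reviews related work and lists our contributions. Section 2 gives the model, and Section 3 states the main theorem and the algorithm. Section 4 analyzes the algorithm. Section 5 applies the theorem to earlier models. Section 6 proves the lower bound and treats random hypergraphs, and Section 7 concludes.

### 1.1 Related Work

In the combinatorial setting, the infected set is any edge of a known hypergraph with edges of size at most $d$. Gonen, Langberg and Sprintson [GLS22] gave non-adaptive designs with $O(d\log|E|)$ tests. Adaptive and few-stage algorithms were developed further in [Vor22, DeB23]. These are worst-case bounds with zero error.

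In the probabilistic setting with a uniform prior, the conditional mutual information bounds go back to [Mal78, AS12] and were made sharp by Scarlett and Cevher [SC16]. Designs with a near-constant number of tests per node were analyzed in [JAS19]. Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick [CGHL21] proved that (1) is optimal over all designs.

Most work on correlation concerns particular models, such as families [NSGFD21] or local clusters in a graph [LCZ26]. The closest general result is due to Lau, Scarlett and Sun [LSS22]. They study approximate recovery for the uniform prior on an arbitrary family of $d$-sets. Their upper bound for Bernoulli designs involves the same function $\varphi$ as ours. Their upper and lower bounds do not match in general, and they leave exact recovery to future work. Portnoy, Solomon and Cohen [PSC24] give a sufficient condition for MAP decoding under correlated priors.

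We use several known ideas:

- The lower bound reveals part of the infected set to the decoder, as in [AS12, SC16].
- It counts hidden nodes by a correlation inequality and averaging, as in [MT11, Ald19, CGHL21].
- Our repair step adapts the clean-up phase of [CGHL21].

Expectation thresholds are due to Kahn and Kalai [KK07], and we rely on the theorem of Park and Pham [PP24]. Such thresholds were previously used to locate recovery thresholds for planted subgraphs [MNSSZ23, LPRZ25].

### 1.2 Contributions

- In Section 3 we define a decoding time for each edge and each sequence of pool densities. Theorem 3.4 shows that it is the exact cost of blind testing for every prior satisfying our size assumption. This determines the optimal non-adaptive and SNAGT costs (Corollary 3.5).
- In Section 4 we prove the upper bound. The design depends only on the pool densities, and attains their decoding time for all priors simultaneously.
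- In Section 5 we express the threshold as a linear program for priors with a limiting profile, and determine exactly when it equals the entropy. We recover (1) and obtain sharp thresholds for models with families.
- In Section 6 we prove a strong converse for all blind designs. For random hypergraphs we extend it to all non-adaptive designs (Theorem 6.3).

## 2 Problem Formulation

### 2.1 Generalized Group Testing

Let $G=(V,E)$ be a hypergraph with $|V|=n$, and let $p$ be a positive probability mass function on $E$. A target edge $X\sim p$ is drawn, and its nodes are the infected ones. We fix constants $\theta,\lambda>0$ and assume that, for an integer $u$,

$$n^\theta\le u\le n^{1-\theta},\qquad \lambda u\le |e|\le u\quad\text{for all }e\in E .$$

If the size bounds hold only with probability $1-o(1)$, we condition on them. This changes error probabilities by $o(1)$.

**Testing.** A test is a subset of $V$, and is positive if it meets $X$. The sequence of tests is fixed in advance. In non-adaptive testing the number $L$ of tests is also fixed. In SNAGT it is a stopping time.

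**Blind designs.** A *pure blind design* consists of pools $P_1,P_2,\ldots\subseteq[n]$ of *positions* and a uniformly random bijection $\sigma:V\to[n]$, independent of $X$. Test $t$ is $\sigma^{-1}(P_t)$. A *blind design* is a mixture of pure blind designs. Equivalently, it is a random design whose law is invariant under permutations of $V$. Examples are Bernoulli designs, the designs of [JAS19], and the SNAGT design of [NSS24].

**Recovery.** The decoder knows the prior, the tests and their results. It outputs $\hat X$, and the error probability is $\Pr(\hat X\ne X)$.

**Objective.** We minimize $L$, or $\mathbb E[L]$, for a given error probability. We do not restrict computation.

### 2.2 Preliminaries

We write $\oplus$ for symmetric difference and $H_b$ for binary entropy in nats. Put

$$\omega=\sqrt{\ln n},\qquad M=u\lceil\ln^2n\rceil,\qquad j_0=u\exp(-\omega),\qquad \ell_j=j\ln(3u/j).$$

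For $1\le j\le u$ we have $\ell_j\ge j$ and $\binom uj\le\exp(\ell_j)$.

Throughout, $n$ is large, and estimates are uniform over priors and designs. A quantity is *negligible* if it is smaller than every fixed power of $1/\ln n$. *With high probability* (w.h.p.) means except with negligible probability.

A $\rho$-random set contains each element independently with probability $\rho$. Let $\mathcal J$ be a family of nonempty subsets of $V$. A family $\mathcal C$ *covers* $\mathcal J$ if each member of $\mathcal J$ contains a member of $\mathcal C$. The *expectation threshold* $q(\mathcal J)$ is the largest $q\in[0,1]$ for which some cover has $\sum_{I\in\mathcal C}q^{|I|}\le1/2$. In particular, $q(\emptyset)=1$.

If $\rho\le q(\mathcal J)$, a union bound shows that a $\rho$-random set contains a member of $\mathcal J$ with probability at most $1/2$. The converse holds up to a logarithm.

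**Theorem 2.1** ([PP24]). *There is an absolute constant $K$ such that, if $\mathcal J\neq\emptyset$ and $Kq(\mathcal J)\ln n\le\rho\le1$, then a $\rho$-random set contains a member of $\mathcal J$ with probability at least $1/2$.*

We also use two inequalities for increasing events of a $\rho$-random set. The probability that several such events all hold is at least the product of their probabilities (Harris [Har60]). The probability that two hold with disjoint witnesses is at most the product (van den Berg and Kesten [BK85]).

**Observation 2.2.** *For any decoder and any $\eta>0$, the probability that $\hat X=X$ and $X$ has posterior probability at most $\eta$ is at most $\eta$.*

Indeed, given the data and $\hat X$, the probability that $\hat X=X$ is the posterior probability of $\hat X$.

## 3 Blind Testing: An Algorithmic Approach

### 3.1 Challenges

Order the edges by non-increasing probability, breaking ties in any fixed way. The edges that precede $e$ are its *rivals*. An optimal decoder returns the first edge consistent with the results, so it succeeds exactly when all rivals of the target are ruled out.

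Two difficulties arise. First, a rival may share most of its nodes with the target. The shared nodes then make many tests positive for both edges, and these tests do not separate them.

Second, a union bound over close rivals gives the wrong answer. Under the uniform prior on $d$-sets, a typical edge has order $dn$ rivals at distance two. Yet all of them are ruled out once the $d$ infected nodes are confirmed. For a general prior we have no description of how the rivals overlap.

### 3.2 Some Useful Definitions

Let $w(W,s)=\Pr(X\supseteq W,\ |X|=s)$.

**Definition 3.1.** For an edge $e$ of size $s$ and $1\le j\le s$, the *completion cost* is

$$h_j(e)=\max_{W\subset e,\ |W|=s-j}\ \ln\frac{w(W,s)}{p(e)} .$$

This is the largest surprisal of $e$ given its size and all but $j$ of its nodes.

**Definition 3.2.** Let $\mathcal J(e)=\{e\oplus e': e'\text{ is a rival of }e\}$. The *erasure exponent* of $e$ is

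$$g(e)=-\ln q(\mathcal J(e)).$$

To interpret $g$, suppose that the states of a $\rho$-random set of nodes are erased and all other states are revealed. The optimal decoder misses $e$ exactly when the erased set contains a member of $\mathcal J(e)$. So, up to a logarithmic factor, $\exp(-g(e))$ is the erasure rate that $e$ tolerates.

The *density* of a pool is the fraction of nodes it contains. For $a>0$ define

$$\varphi(a;s,j)=\exp(-a(s-j))\,H_b(\exp(-aj)),\qquad \psi(a;s)=-a\ln(1-\exp(-as)),$$

and let both be $0$ at $a=0$.

**Definition 3.3.** Let $\mathbf a=(a_1,a_2,\ldots)$ be a sequence in $[0,1]$. The *decoding time* $\tau_{\mathbf a}(e)$ of an edge of size $s$ is the least $T\le M$ such that

$$\sum_{t\le T}\varphi(a_t;s,j)\ge h_j(e)\quad(1\le j\le s),\qquad \sum_{t\le T}\psi(a_t;s)\ge g(e).\tag{2}$$

If there is no such $T$, set $\tau_{\mathbf a}(e)=M$.

### 3.3 The Main Result

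**Theorem 3.4.** *For every $\delta\in(0,1)$ there is $C=C(\theta,\lambda,\delta)$ such that the following hold with $R=Cu\sqrt{\ln n}$.*

*(i) For every sequence $\mathbf a$ there is a blind design with at most $3M$ tests with the following property. For every prior, some stopping rule and decoder have negligible error and satisfy, w.h.p.,*

$$L\le(1+\delta)\,\tau_{\mathbf a}(X)+R .$$

*(ii) For every pure blind design there is a sequence $\mathbf a$ such that, for every prior, stopping rule and decoder,*

$$\Pr\big(\hat X=X\ \text{ and }\ \tau_{\mathbf a}(X)>(1+\delta)L+R\big)\quad\text{is negligible.}$$

**Corollary 3.5.** *Let $T^*(\varepsilon)$ be the least number of tests in a non-adaptive blind design with error at most $\varepsilon$. Let $t^*(\varepsilon)$ be the least $T$ such that $\Pr(\tau_{\mathbf a}(X)>T)\le\varepsilon$ for some $\mathbf a$. There is a negligible $\eta$ such that, for $\varepsilon\geq\eta$,*

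$$\frac{t^*(\varepsilon+\eta)-R}{1+\delta}\le T^*(\varepsilon)\le(1+\delta)\,t^*(\varepsilon-\eta)+R .$$

*For blind SNAGT with error at most $1/\ln^2n$, the optimal expected number of tests is $\inf_{\mathbf a}\mathbb E[\tau_{\mathbf a}(X)]$, up to a factor $1+\delta$ and an additive $2R$.*

*Proof.* The upper bounds follow from (i). In the non-adaptive case we truncate the design, and for SNAGT we use $L\le3M$ on the exceptional event. For the non-adaptive lower bound, apply (ii) to the best pure design in the mixture. For SNAGT, (ii) shows that a pure design with error $\varepsilon$ satisfies

$$\inf_{\mathbf a}\mathbb E[\tau_{\mathbf a}(X)]\le(1+\delta)\mathbb E[L]+R+(\varepsilon+\eta)M .$$

Average this over the mixture. ∎

Testing without any knowledge of the correlation takes $\Theta(u\log n)$ tests. The error term $R$ is of smaller order, so the theorem gives the leading constant whenever the answer is much larger than $u\sqrt{\log n}$.

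### 3.4 Overview and Ideas

The two conditions in (2) correspond to two ranges of distance, separated at $j_0$.

A pool of density $a$ carries about $\varphi(a;s,j)$ nats of information on $j$ infected nodes when the other $s-j$ are known. The first condition says that this information pays for every completion. It rules out the far rivals and gives an approximation of the target.

We then show that any such approximation can be improved, without using the prior, until it is correct outside a small random set. This set consists of nodes whose tests almost all contain another infected node. Its density is about $\exp(-\sum_t\psi(a_t;s))$. What remains is an erasure problem, and the second condition says that it can be solved.

Since $g$ is a logarithm, the factor $\ln n$ in Theorem 2.1 changes it by only $O(\ln\ln n)$. This is why an expectation threshold yields a sharp constant.

### 3.5 The Proposed Algorithm

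A *block of width $B$* is a uniformly random map $\pi:V\to[B]$. Its $B$ fibers are tested, so the results reveal $\pi(X)$. Algorithm 1 uses $\Delta$ independent blocks $\pi_1,\ldots,\pi_\Delta$, one further *check block* of width $2u$, and a small constant $\gamma$. Node $v$ is *isolated from $S$ in block $b$* if $\pi_b(v)\notin\pi_b(S\setminus\{v\})$.

> **Algorithm 1.** Let $V^+$ be the set of nodes in no negative test of the $\Delta$ blocks.
>
> **Repair**$(S)$: Repeat the following $\lceil\log_2n\rceil$ times: replace $S$ by the set of $v\in V^+$ that are isolated from $S$ in at least $2\gamma\Delta$ blocks. Return the first edge $e'$ with $S\subseteq e'\subseteq V^+$, or any edge if there is none.
>
> 1. For each size $s$, let $e_s$ be the first edge of size $s$ consistent with the $\Delta$ blocks, if one exists.
> 2. Among the edges Repair$(e_s)$, choose one, $\tilde e$, that is consistent with the check block. Fail if there is none.
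> 3. Return Repair$(\tilde e)$.

The widths and the stopping rule are chosen at the end of Section 4.

## 4 Analysis

For blocks of widths $B_1,\ldots,B_\Delta$, write

$$\Phi(s,j)=\sum_bB_b\,\varphi(1/B_b;s,j),\qquad \Psi(s)=\sum_bB_b\,\psi(1/B_b;s)=-\sum_b\ln(1-\exp(-s/B_b)).$$

The upper bound rests on the following lemma.

**Lemma 4.1.** *For all constants $A_0\ge 1$ and $c>0$ there are $\gamma>0$ and $C_1\ge1$ with the following property. Suppose that all widths lie in $[u/A_0,A_0u]$ and that $C_1\omega\le\Delta\le\ln^3n$. Then Algorithm 1 w.h.p. recovers any fixed target $e$, of size $s$, that satisfies*

$$\Phi(s,j)\ge h_j(e)+c\Delta\ell_j\quad(1\le j\le s),\qquad \Psi(s)\ge g(e)+c\Delta.\tag{3}$$

We first record two estimates that are also used in the lower bound. We then treat far rivals and close rivals in turn.

**Basic estimates.** Let $\varphi_0=\varphi(1/u;s,j)$ and $\psi_0=\psi(1/u;s)$.

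**Lemma 4.2.** *The function $\varphi$ is concave in $j$. Uniformly for $\lambda u\le s\le u$ and $1\le j\le s$:*

*(a) $\varphi_0=\Theta(\ell_j/u)$ and $\psi_0=\Theta(1/u)$. For all $a$, $\varphi(a;s,j)=O(\varphi_0)$ and $\psi(a;s)=O(\psi_0)$.*

*(b) For each $\varepsilon>0$ there is a set of $O_\varepsilon(1)$ integers, all $\Theta_\varepsilon(u)$, such that every $a$ has a $B$ in the set with $\varphi(1/B;s,j)\ge\varphi(a;s,j)-\varepsilon\varphi_0$ and $\psi(1/B;s)\ge\psi(a;s)-\varepsilon\psi_0$ for all $s,j$.*

*Proof.* We have $\varphi=\exp(-as)f(aj)$, where $f(z)=\exp(z)H_b(\exp(-z))$. Its derivative is

$$f'(z)=\sum_{m\ge1}\frac{\exp(-(m-1)z)}{m}.$$

So $f$ is increasing and concave. Also $f(0)=0$, and $f(z)=\Theta(z\ln(3/z))$ on $(0,1]$.

Put $\nu=au$. Both $\varphi/\varphi_0$ and $\psi/\psi_0$ are $O(\nu\ln(3/\nu))$ for $\nu\le1$, and $O(\nu\exp(-\lambda\nu))$ for $\nu\ge1$. This proves (a). It also shows that any $B$ works in (b) when $\nu$ is outside a compact subinterval of $(0,\infty)$ depending on $\varepsilon$. Inside that interval, increasing $\nu$ by $x$ multiplies $\varphi$ by at least $\exp(-x)$ and changes $\psi$ by $O_\varepsilon(x/u)$. So we round $\nu$ up to a fine grid of values $u/B$. ∎

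Call $e$ *typical* if $h_j(e)\le3j\ln n$ for all $j$ and $g(e)\le\ln u+2\omega$.

**Lemma 4.3.** *W.h.p. $X$ is typical.*

*Proof.* The quantity $p(e)\exp(h_j(e))$ is at most the mass of the edges $e'$ with $|e'|=|e|$ and $|e\setminus e'|\le j$. Each $e'$ is counted in this way for at most $\sum_{i\le j}(un)^i\le n^{2j}$ edges $e$. By Markov's inequality, $\Pr(h_j(X)>3j\ln n)\le n^{-j}$. Sum over $j$.

Next, erase a $\rho$-random set with $\rho=\exp(-\omega)/u$. Declaring all erased nodes healthy fails with probability at most $\exp(-\omega)$, so the optimal decoder fails with at most that probability. By Theorem 2.1, it fails with probability at least $1/2$ on every $e$ with $g(e)>\ln u+2\omega$. These edges therefore have mass at most $2\exp(-\omega)$. ∎

For the next three lemmas, fix a target $e$ satisfying (3). We choose $\gamma$ small in terms of $A_0,c,\lambda$, and then $C_1$ large.

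**Far rivals.**

**Lemma 4.4.** *W.h.p. $|e_s\oplus e|\le2j_0$.*

*Proof.* Fix $W\subset e$ with $|W|=s-j$ and $j\ge j_0$. For a block $\pi$ of width $B$, put

$$N=B-|\pi(e)|,\qquad Y=|\pi(e)|-|\pi(W)|,$$

$$\bar N=B\exp(-s/B),\qquad\bar Y=\bar N(\exp(j/B)-1).$$

Call the block *poor for $W$* if $N<(1-\gamma)\bar N$ or $Y<(1-\gamma)\bar Y$.

We apply the bounded differences inequality to $N$, to $B-|\pi(W)|$, and, given $\pi$ on $W$, to $Y$. The first two have means $(1+o(1))\bar N$ and $(1+o(1))(\bar N+\bar Y)$, both of order $u$. The last depends on $j$ independent values and has conditional mean $(B-|\pi(W)|)(1-(1-1/B)^j)$. Since $\bar Y=\Theta(j)$, a block is poor with probability at most $\exp(-c'j)$, where $c'>0$ does not depend on $C_1$.

Hence the probability that some such $W$ has more than $\gamma\Delta$ poor blocks is at most

$$\sum_{j\ge j_0}2^\Delta\exp(\ell_j-c'\gamma\Delta j).$$

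This is negligible for large $C_1$, because $\ell_j\le j(\omega+2)$ in this range. Condition on the values of all blocks on $e$, and assume that no such $W$ exists.

Let $e'$ have size $s$ with $e'\cap e=W$. The law of $\pi(e')\setminus\pi(W)$ is invariant under permutations of the $N+Y$ cells outside $\pi(W)$. Therefore

$$\Pr(\pi(e')=\pi(e))\le\binom{N+Y}{Y}^{-1}.$$

The logarithm of the binomial coefficient is $F(N,Y)-O(\ln u)$, where $F(N,Y)=(N+Y)H_b(N/(N+Y))$. The function $F$ is increasing in both arguments and homogeneous of degree one. Moreover,

$$F(\bar N,\bar Y)=B\varphi(1/B;s,j)=O(\ell_j).$$

Multiplying over the blocks that are not poor, we find that $e'$ is consistent with probability at most

$$\exp\big(-\Phi(s,j)+O(\gamma\Delta\ell_j)\big)\le\exp\big(-h_j(e)-c\Delta\ell_j/2\big).$$

Every rival has probability at least $p(e)$, so at most $\exp(h_j(e))$ rivals of size $s$ contain $W$. A union bound over $W$ and these rivals gives $\sum_{j\ge j_0}\exp(\ell_j-c\Delta\ell_j/2)$, which is negligible. ∎

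**Close rivals.** Let $Z$ be the set of nodes isolated from $e$ in fewer than $4\gamma\Delta$ blocks. Say that $v$ *clings to* $S$ if it fails to be isolated from $S$ in at least $\gamma\Delta$ blocks.

**Lemma 4.5.** *W.h.p. the following hold.*

*(a) $Z$ contains no member of $\mathcal J(e)$.*

*(b) For every set $S$ with $|S|\le2j_0$, at most $|S|/2$ nodes cling to $S$.*

*(c) No node clings to $Z\cap e$.*

*Proof.* (a) Define $Z'\supseteq Z$ like $Z$, with $5\gamma\Delta$ in place of $4\gamma\Delta$. A node fails to be isolated from $e$ in block $b$ with probability $(1+O(1/u))(1-\exp(-s/B_b))$. This is bounded away from zero, and the blocks are independent. A union bound over the set of blocks in which $v$ is isolated gives

$$\Pr(v\in Z')\le\exp\big(-\Psi(s)+\Delta H_b(5\gamma)+O(\gamma\Delta)\big)\le\exp(-g(e)-3c\Delta/4).$$

By Markov's inequality, w.h.p. $Z'$ contains at most a fraction $\rho=\exp(-g(e)-c\Delta/2)$ of each of $e$ and $V\setminus e$.

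By symmetry, given their sizes, $Z\cap e$ and $Z\setminus e$ are independent uniform subsets of $e$ and $V\setminus e$. When both fractions are at most $\rho$, a fixed set $I$ lies in $Z$ with conditional probability at most $\rho^{|I|}$. Summing over an optimal cover of $\mathcal J(e)$, whose members are nonempty, gives at most $\exp(-c\Delta/2)$.

(b) Suppose that $S$ violates the claim. Add $\lfloor|S|/2\rfloor+1$ clinging nodes to $S$, obtaining a set of size $m\le4j_0$. At least $m/3$ of its nodes cling to it.

Expose the $m\Delta$ values of the blocks on this set in order. A value is a *repeat* if it has already appeared in the same block. In each block, at least half of the nodes that share a cell give repeats. So there are at least $\gamma\Delta m/6$ repeats.

Each value is a repeat with conditional probability at most $4A_0\exp(-\omega)$. For a fixed set of size $m$, the probability of this many repeats is thus at most

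$$2^{m\Delta}\big(4A_0\exp(-\omega)\big)^{\gamma\Delta m/6}\le n^{-3m}$$

for large $C_1$. Sum over the at most $n^m$ sets of each size $m\ge1$.

(c) Fix $v$. Let $Z_v$ consist of the nodes of $e\setminus\{v\}$ that are isolated from $e\setminus\{v\}$ in fewer than $5\gamma\Delta$ blocks. This set is independent of the values $\pi_b(v)$. So the probability that $|Z_v|\le u\exp(-c\Delta/2)$ and $v$ clings to $Z_v$ is at most

$$2^\Delta\big(A_0\exp(-c\Delta/2)\big)^{\gamma\Delta}\le n^{-2}$$

for large $C_1$. Since $Z_v\subseteq Z'\cap e$, the size bound holds w.h.p. for all $v$ at once. Thus w.h.p. no $v$ clings to $Z_v$.

By (b) for singletons, any two nodes share a cell in fewer than $\gamma\Delta$ blocks. Hence $(Z\cap e)\setminus\{v\}\subseteq Z_v$, and (c) follows. ∎

**Lemma 4.6.** *If (a)–(c) hold, then Repair$(S)=e$ for every $S$ with $|S\oplus e|\le2j_0$.*

*Proof.* Let $S_i$ be the set after $i$ iterations, and let $F_i=(S_i\oplus e)\setminus(Z\cap e)$. Consider $v\in F_{i+1}$. There are two cases.

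- Suppose $v\in e\setminus Z$ and $v\notin S_{i+1}$. Then $v$ is isolated from $e$ in at least $4\gamma\Delta$ blocks, and from $S_i$ in fewer than $2\gamma\Delta$. So it shares a cell with a node of $S_i\setminus e$ in more than $2\gamma\Delta$ blocks.
- Suppose $v\in S_{i+1}\setminus e$. Since $v\in V^+$, it shares a cell with a node of $e$ in every block. It is isolated from $S_i$ in at least $2\gamma\Delta$ blocks, and in these it shares a cell with a node of $e\setminus S_i$.

In both cases, (c) implies that $v$ clings to $F_i$. By (b), $|F_{i+1}|\le|F_i|/2$. So the final set satisfies $e\setminus Z\subseteq S\subseteq e$.

We also have $e\subseteq V^+$ and $V^+\setminus e\subseteq Z$. Thus $e$ lies between $S$ and $V^+$, and every edge $e'$ between them has $e\oplus e'\subseteq Z$. By (a), no such $e'$ is a rival of $e$. ∎

*Proof of Lemma 4.1.* By Lemmas 4.4–4.6, w.h.p. $e$ is among the at most $u$ candidates in step 2. Consider a candidate $e'$ with $|e\oplus e'|>2j_0$. One of $e,e'$ has at least $j_0$ nodes outside the other. Each of these falls in a check cell occupied by the other edge with probability at most $1/2$. So $e'$ passes the check with probability at most $2^{-j_0}$. Hence w.h.p. $|\tilde e\oplus e|\le2j_0$, and step 3 returns $e$. ∎

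**The schedule and the stopping rule.**

*Proof of Theorem 3.4(i).* Apply Lemma 4.2(b) with $\varepsilon=\delta/2$ to assign a width $B(t)$ to each $a_t$. Let $k=\lceil\omega\rceil$. The design starts with the check block and $k$ *reserve* blocks, all of width $2u$. It is then built in steps $T=0,1,\ldots,M$:

1. For each width $B$, append the fewest *main* blocks of width $B$ needed to have at least $|\{t\le T:B(t)=B\}|$ main tests of that width.
2. Append the fewest *padding* blocks of width $u$ needed to have at least $\delta T+C_1\omega u$ padding tests.

After step $T$ there are at most $(1+\delta)T+R$ tests. The number $\Delta$ of main and padding blocks is at least $\delta T/u+C_1\omega$. It is also $O(T/u+C_1\omega)$, with a constant independent of $C_1$. For these blocks,

$$\Phi(s,j)\ge\sum_{t\le T}\varphi(a_t;s,j)+(\delta T/2+C_1\omega u)\varphi_0\ge\sum_{t\le T}\varphi(a_t;s,j)+2c\Delta\ell_j .$$

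Likewise, $\Psi(s)\ge\sum_{t\le T}\psi(a_t;s)+2c\Delta$. Here $c>0$ and the range of widths depend only on $\delta$ and $\lambda$, so we may take $C_1$ from Lemma 4.1.

Now (3) holds for every typical $e$ with $\tau_{\mathbf a}(e)\le T$. This is immediate if (2) holds at $T$. Otherwise $T=M$, so $\Delta\ge\delta\ln^2n$, and typicality gives $h_j(e)\le c\Delta\ell_j$ and $g(e)\le c\Delta$.

Let $\eta=2^{-k/3}$. We stop after the first step at which some edge has posterior probability at least $1-\eta$, or after step $M$. We output the most likely edge.

Fix a step $T$. By Lemmas 4.1 and 4.3 and Observation 2.2, the following holds w.h.p.: if $\tau_{\mathbf a}(X)\le T$, then $X$ has posterior probability greater than $\eta$ when the reserve blocks are ignored. Each reserve block separates two given edges with probability at least $1/2$. After these blocks are included, the odds against $X$ therefore have conditional mean at most $2^{-k}/\eta=\eta^2$. They exceed $\eta$ with probability at most $\eta$.

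The steps produce only $O(\ln^2n)$ distinct prefixes of the design. By a union bound, w.h.p. the posterior reaches $1-\eta$ by step $\tau_{\mathbf a}(X)$. The probability of reaching this level at a wrong edge is at most $\eta$. ∎

## 5 Recovering/Improving Prior Results

In many models the completion costs and the erasure exponent concentrate. Suppose that there are $d=d(n)$, a continuous function $\bar h$ on $[0,1]$, and a constant $\bar g$ such that, in probability,

$$\frac{|X|}d\to1,\qquad \max_j\Big|\frac{h_j(X)}{d\ln n}-\bar h\Big(\frac j{|X|}\Big)\Big|\to0,\qquad\frac{g(X)}{\ln n}\to\bar g .$$

Let $c^*$ be the infimum of the total mass of a measure $\Lambda$ on $(0,\infty)$ subject to

$$\int\varphi(\nu;1,\alpha)\,d\Lambda(\nu)\ge\bar h(\alpha)\quad(0<\alpha\le1),\qquad\int\psi(\nu;1)\,d\Lambda(\nu)\ge\bar g.\tag{4}$$

**Corollary 5.1.** *Fix $\varepsilon>0$. Some blind design with $(c^*+\varepsilon)d\ln n$ tests has error tending to $0$. Every blind design with $(c^*-\varepsilon)d\ln n$ tests has error tending to $1$. The threshold equals the entropy bound, that is $c^*=\bar h(1)/\ln2$, if and only if*

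$$\bar h(\alpha)\le\bar h(1)\,\frac{2^{\alpha-1}H_b(2^{-\alpha})}{\ln 2}\quad\text{for all }\alpha,\qquad\text{and}\qquad\bar g\le\bar h(1)\ln2 .$$

*Proof.* We have $\varphi(a;s,j)=\varphi(as;1,j/s)$ and $\psi(a;s)=\psi(as;1)/s$. To a sequence of length $O(d\ln n)$, associate the measure with mass $1/(d\ln n)$ at each $a_td$. The integrands in (4) are equicontinuous and vanish uniformly at $0$ and $\infty$. So, after normalization, the constraints (2) and (4) agree up to a uniform $o(1)$. Every finite measure can also be approximated to this accuracy by such sequences.

In either system, a small fixed extra mass at $\nu=1$ repairs the $o(1)$ errors. This is clear for $\psi$, and for $\alpha$ bounded away from zero. For small $\alpha$ the extra mass alone suffices. Indeed, $\varphi(1;1,\alpha)/\alpha\to\infty$, while Lemma 4.3 gives $h_j\le3j\ln n$ and $\bar h(\alpha)\le3\alpha$. The threshold now follows from Theorem 3.4.

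Finally, $\varphi(\nu;1,1)\le\ln2$, with equality only at $\nu=\ln2$. Hence $c^*=\bar h(1)/\ln2$ exactly when the point mass of that size at $\ln2$ is feasible. This is the stated condition. ∎

Now partition $V$ into families of a fixed size $m$, as in [NSGFD21]. Each family is infected independently with probability $\kappa$. An infected family draws its nonempty set of infected members from a fixed distribution. Let $d=n^\vartheta$ be the expected number of infections, with $0<\vartheta<1$, and condition on $d/2\le|X|\le2d$.

Let $i_j(e)$ be the largest number of infected families of $e$ that together contain at most $j$ infected nodes. We claim that

$$h_j(e)=i_j(e)\ln(n/d)+O(d).\tag{5}$$

For the upper bound, an edge meeting $i$ families has probability $\kappa^i\exp(O(d))$, and a set $W$ meeting $i'$ families has $w(W,s)=O(\kappa^{i'})$. Here $\kappa=\Theta(d/n)$. For the lower bound, move the infection patterns of $i_j(e)$ such families to uninfected families. This gives at least $\binom{n/m-\lceil 2d\rceil}{i_j(e)}$ edges of the same size and probability.

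**Example 5.2 (islands).** Suppose that all members of an infected family are infected. By (5), $\bar h(\alpha)=\alpha(1-\vartheta)/m$. Deleting an infected family gives a rival, and every rival omits an infected family. So $q(\mathcal J(X))=\Theta(d^{-1/m})$ and $\bar g=\vartheta/m$.

Both $\varphi(\nu;1,1)$ and $\psi(\nu;1)$ are maximized at $\nu=\ln2$. By concavity in $\alpha$, the sharp threshold is $1/m$ times (1).

For $m=1$ the prior is symmetric, so every design performs like a blind one. We thus recover the threshold of [CGHL21]. For $m>1$, any design induces a design on the $n/m$ families, and the case $m=1$ shows that none beats our threshold. A design that does not know the families is therefore as good as one that does. For approximate recovery this was shown in [LSS22].

**Example 5.3 (couples).** Let $m=2$, with the three nonempty patterns equally likely. Half of the infections then occur alone, so

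$$\bar h(\alpha)=(1-\vartheta)\min\{\alpha,\ 1/4+\alpha/2\}.$$

Deleting a lone infection gives a rival. Together with Lemma 4.3, this gives $\bar g=\vartheta$.

The integrand of the constraint at $\alpha=1/2$ is maximized at $\nu\approx0.703$, where it equals approximately $0.617\ln2$. The smallest point mass there that meets this constraint also meets the one at $\alpha=1$. By concavity it meets those at all $\alpha$. For $\vartheta\le1/3$ it meets the last constraint as well, since $\psi(\nu;1)\approx0.480$.

In that range the blind threshold is approximately $0.810\,d\log_2(n/d)$. The entropy is $0.75\,d\log_2(n/d)$, while independent infections need $d\log_2(n/d)$ tests.

## 6 Lower Bound and Optimality

Fix a pure blind design and consider its first $M$ pools, adding empty pools if necessary. Put $D=\exp(\ln^{2/3}n)$. A pool is *large* if it has more than $(n/u)\ln^2n$ positions. A position is *heavy* if it lies in more than $D$ pools that are not large. By double counting, there are at most $2n\ln^4n/D$ heavy positions.

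Let $Q_t=\emptyset$ if $P_t$ is large. Otherwise let $Q_t$ be $P_t$ without its heavy positions. Each position lies in at most $D$ of the sets $Q_t$. Put

$$b_t=\frac{|Q_t|}n,\qquad\Phi_T(s,j)=\sum_{t\le T}\varphi(b_t;s,j),\qquad\Psi_T(s)=\sum_{t\le T}\psi(b_t;s).$$

In the next two lemmas $T\le M$ is fixed, and only the first $T$ tests are used.

### 6.1 The Completion Costs Are a Lower Bound

**Lemma 6.1.** *Call $e$ hard if $h_j(e)>\Phi_T(|e|,j)+3\ell_j$ for some $j\ge j_0$. For any decoder, the probability that $X$ is hard and $\hat X=X$ is negligible.*

*Proof.* For each hard $e$, fix such a $j$ and a set $W(e)$ attaining $h_j(e)$. These choices do not depend on $\sigma$. Let $y(e)\in\{0,1\}^T$ record which sets $Q_t$ meet $\sigma(e)$.

Given $\sigma$, $W$ and $s=|W|+j$, define a product distribution $\mu$ on $\{0,1\}^T$. Coordinate $t$ equals $1$ if $Q_t$ meets $\sigma(W)$. Otherwise it equals $0$ with probability $\exp(-b_tj)$.

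Taking $W=W(e)$ and $s=|e|$, call $\sigma$ *regular for $e$* if:

1. $\sigma(e)$ meets every large pool;
2. $\sigma(e)$ contains at most $u/\sqrt D$ heavy positions;
3. $-\ln\mu(y(e))\le\Phi_T(s,j)+j_0/2$.

We show that $\sigma$ is regular for $e$ w.h.p. The first condition fails with probability at most $M\exp(-\lambda\ln^2n)$. The second holds w.h.p. by Markov's inequality.

For the third, put $z=b_tj$. Coordinate $t$ contributes $z$ if $Q_t$ misses $\sigma(e)$. This has probability at most $\exp(-b_ts)$. It contributes $-\ln(1-\exp(-z))$ if $Q_t$ misses $\sigma(W)$ but meets $\sigma(e)$. This has probability at most

$$\exp(-b_t(s-j))\Big[1-\Big(1-\frac{|Q_t|}{n-u}\Big)^j\Big]\le(1+n^{-\Omega(1)})\exp(-b_t(s-j))(1-\exp(-z)).$$

Otherwise it contributes $0$. The mean of $-\ln\mu(y(e))$ is therefore at most

$$(1+n^{-\Omega(1)})\Phi_T(s,j)=\Phi_T(s,j)+o(j_0).$$

Each contribution is at most $\ln^2n$, so exchanging two values of $\sigma$ changes the sum by at most $2D\ln^2n$. Expose $\sigma$ on the $s$ nodes of $e$ one at a time. By Azuma's inequality, a deviation of $j_0/4$ has probability $\exp(-u^{1-o(1)})$. So the third condition holds w.h.p.

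Now fix $\sigma$, the decoder's randomness, $W$ and $s$. Consider the hard edges of size $s$ with $W(e)=W$ for which $\sigma$ is regular. Their test results are determined by $y(e)$ and by the set of heavy positions in $\sigma(e)$. There are at most $\exp(\Phi_T(s,j)+j_0/2)$ choices for the former. There are at most $(n+1)^{u/\sqrt D}\le\exp(j_0/2)$ choices for the latter.

So at most $\exp(\Phi_T(s,j)+j_0)$ of these edges are decoded correctly. Each has probability less than $w(W,s)\exp(-\Phi_T(s,j)-3\ell_j)$. Since

$$\sum_{|W|=s-j}w(W,s)\le\binom sj\le\exp(\ell_j),$$

their total mass over all $W$ and $s$ is at most $\sum_s\sum_{j\ge j_0}\exp(j_0-2\ell_j)\le u^2\exp(-j_0)$. ∎

### 6.2 The Erasure Exponent Is a Lower Bound

**Lemma 6.2.** *Fix $\gamma>0$. Let $e$ have size $s$, and suppose that*

$$\Psi_T(s)\le(1-\gamma)\ln u\qquad\text{and}\qquad g(e)\ge\Psi_T(s)+\omega .$$

*Then w.h.p. at least $\exp(\omega/2)/8$ rivals of $e$ give the same results as $e$.*

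*Proof.* Write $\Psi=\Psi_T(s)$. We first show that a random set of infected positions hides many other positions. We then find rivals that differ from $e$ only in hidden positions.

Put $\varepsilon=\ln^{-5}n$ and $\xi=(1-\varepsilon)s/n$. Let $A$ be a $\xi$-random set of positions. Let $U$ be the set of positions $x$ that are not heavy and for which no $Q_t$ equals $\{x\}$. Then $|U|=(1-O(\varepsilon))n$. For $x\in U$, let $\mathcal H_x$ be the event that every $Q_t$ containing $x$ meets $A\setminus\{x\}$. Let $N$ count these events.

*The mean of $N$.* For $|Q_t|\ge2$, put $\beta_t=(1-\varepsilon)(1-1/|Q_t|)$. By concavity,

$$1-(1-\xi)^{|Q_t|-1}\ge1-\exp(-\beta_tb_ts)\ge\beta_t(1-\exp(-b_ts)).$$

The Harris inequality now gives

$$\frac1n\sum_{x\in U}-\ln\Pr(\mathcal H_x)\le\Psi+\sum_{t:\,|Q_t|\ge2}b_t\Big(2\varepsilon+\frac2{|Q_t|}\Big)=\Psi+o(1).$$

By the inequality of arithmetic and geometric means,

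$$\mathbb EN\ge\frac n2\exp(-\Psi)\ge\frac{n}{2u}\,u^{\gamma}.\tag{6}$$

*The variance of $N$.* Call two distinct positions adjacent if some $Q_t$ contains both. Except with probability at most $n^{-3}$, every $Q_t$ contains at most $3\ln^2n$ positions of $A$. On that event, each $x$ has a common neighbor in $A$ with at most $Y=3D^2(n/u)\ln^4n$ positions $x'$.

For any other $x'\ne x$, if $\mathcal H_x$ and $\mathcal H_{x'}$ both hold, then they have disjoint witnesses. The van den Berg–Kesten inequality gives

$$\mathbb EN^2\le(\mathbb EN)^2+(Y+1)\mathbb EN+1/n .$$

By (6), $(Y+1)/\mathbb EN\le u^{-\gamma+o(1)}$. So w.h.p. $N\ge\frac34\mathbb EN$.

The event $x\in A$ is independent of $\mathcal H_x$ and has probability $\xi=n^{-\Omega(1)}$. By Markov's inequality, the set $\Gamma=\{x\in U\setminus A:\mathcal H_x\text{ holds}\}$ satisfies, w.h.p.,

$$|\Gamma|\ge(n/4)\exp(-\Psi).$$

Also, w.h.p. $A$ meets every large pool and $|A|\le(1-\varepsilon/2)s$.

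*From positions to rivals.* Given $A$, choose $\sigma$ uniformly among the bijections with $\sigma(e)\supseteq A$. If $|A|>s$, choose it uniformly among all bijections. By symmetry, $\sigma$ is uniform. Condition on a set $A$ with the properties above, and let $Z=\sigma^{-1}(\Gamma)$.

Every edge $e'$ with $e\oplus e'\subseteq Z$ gives the same results as $e$. Indeed, every pool that meets $\Gamma$ also meets $A$, and $A\subseteq\sigma(e\cap e')$.

The sizes of $Z\cap e$ and $Z\setminus e$ are hypergeometric, with means at least $\varepsilon s|\Gamma|/(2n)$ and $(n-s)|\Gamma|/n$. Put $\rho=\varepsilon\exp(-\Psi)/32$, so that $\rho s\ge u^{\gamma/2}$. W.h.p. $Z$ contains at least a fraction $2\rho$ of each of $e$ and $V\setminus e$, while a $\rho$-random set contains at most that fraction of each. Given their sizes, the two parts of $Z$ are independent and uniform. We can therefore couple $Z$ so that w.h.p. it contains a $\rho$-random set.

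Let $m=\lceil\exp(\omega/2)\rceil$. A $\rho$-random set can be coupled to contain $m$ independent $(\rho/m)$-random sets. Our assumption on $g(e)$ gives $\rho/m\ge K\exp(-g(e))\ln n$. By Theorem 2.1, each of these sets contains a member of $\mathcal J(e)$ with probability at least $1/2$.

Inspect the sets in order, recording one new member of $\mathcal J(e)$ whenever possible. A set contains a previously recorded member with conditional probability at most $m\cdot\rho/m\le1/4$. So each set yields a new member with conditional probability at least $1/4$. W.h.p. we record at least $m/8$ members, and they correspond to distinct rivals. ∎

### 6.3 Proof of Theorem 3.4(ii)

By Lemma 4.2(a), we can choose $\gamma\in(0,1)$ and $C_2$ such that, for all $T,s,j$,

$$\frac{\gamma}{1-\gamma}\Psi_T(s)\le\delta T\psi_0,\qquad C_2u\varphi_0\ge3\ell_j,\qquad C_2u\psi_0\ge2 .$$

Let $\mathbf a$ begin with $\lceil C_2u\omega\rceil$ copies of $1/u$. It continues with $b_1,\ldots,b_M$, with further copies of $1/u$ inserted after each $b_T$ to bring the number of insertions to $\lceil\delta T\rceil$.

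Fix a multiple $T\le M$ of $u$. A procedure that has stopped by time $T$ defines a decoder for the first $T$ tests. We claim that, except with negligible probability, $L\le T$ and $\hat X=X$ imply

$$h_j(X)\le\Phi_T(|X|,j)+3\omega\ell_j\quad\text{for all }j,\qquad g(X)\le\frac{\Psi_T(|X|)}{1-\gamma}+2\omega.\tag{7}$$

For $j\ge j_0$ the first inequality follows from Lemma 6.1. For $j<j_0$ it follows from typicality, because $\ell_j\ge j\omega$.

If $\Psi_T(|X|)>(1-\gamma)\ln u$, the second inequality also follows from typicality. Otherwise, if it fails, Lemma 6.2 shows that w.h.p. the posterior probability of $X$ is at most $8\exp(-\omega/2)$. Observation 2.2 then makes success negligible. This proves the claim.

By the choice of $\mathbf a$, (7) gives $\tau_{\mathbf a}(X)\le(1+\delta)T+C_2u\omega+2$. Take a union bound over the $O(\ln^2n)$ values of $T$, and round $L$ up to a multiple of $u$. This proves the theorem when $L\le M$. When $L>M$ it follows from $\tau_{\mathbf a}\le M$. ∎

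### 6.4 Random Hypergraphs and Optimality over All Designs

Knowing the identities of the nodes can help in the design of pools. For example, if all edges lie in a known set of $2u$ nodes, then $2u$ individual tests suffice. For random hypergraphs it does not help.

As in [NSS24], let $G_r$ contain each $d$-subset of $V$ independently with probability $r$. We give its edges the uniform prior.

**Theorem 6.3.** *Let $n^\theta\le d\le n^{1-\theta}$ and $N=r\binom nd$, and suppose that $\ln N/(d\sqrt{\ln n})\to\infty$. Put*

$$T_r=\max\Big\{\log_2N,\ \frac d{(\ln2)^2}\ln\frac d{1+\ln(1/r)}\Big\}.$$

*For every fixed $\delta>0$, the following hold with probability $1-o(1)$ over $G_r$.*

*(i) A blind design with $(1+\delta)T_r$ tests has error $o(1)$.*

*(ii) Every non-adaptive design with at most $(1-\delta)T_r$ tests has error $1-o(1)$, even if it is chosen with full knowledge of $G_r$.*

*Proof.* Take $u=d$, and order the edges by independent uniform labels in $[0,1]$. Since $\mathbb E\big||E|/N-1\big|\to0$, at a cost of $o(1)$ in total variation we may first choose a uniform $d$-set $X$ and then include the other sets independently. The estimates below hold with probability $1-o(1)$.

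*Completion costs.* The expected number of pairs $(W,e')$ with $e'\ne X$, $W\subseteq X\cap e'$ and $|W|=d-j$ is at most $\exp(\ell_j)\,r\binom nj$. Also,

$$\ln\Big(r\binom nj\Big)\le\frac jd\ln N+\ell_j .$$

Since $\sum_j\exp(-\ell_j)=o(1)$, Markov's inequality gives $h_j(X)\le(j/d)\ln N+4\ell_j$ for all $j$. Moreover, $h_d(X)=\ln N+o(1)$.

*The erasure exponent.* Put $z=1+\ln(1/r)$. We show that

$$g(X)=\max\{0,\ln(d/z)\}+O(\ln\ln n).\tag{8}$$

Let $k=\max\{1,\lfloor\ln(1/r)/(3\ln n)\rfloor\}$, so that $k\ge z/(7\ln n)$. No other edge $e'$ has $|X\setminus e'|<k$. This is trivial for $k=1$, and otherwise the expected number of such edges is at most $rn^{2k}\le n^{-2}$. Hence the $k$-subsets of $X$ cover $\mathcal J(X)$, and $q(\mathcal J(X))\ge k/(6d)$. This proves the upper bound in (8).

The lower bound is trivial unless $z\le d/\ln^2n$. In that case take a $\rho$-random set with $\rho=4z\ln n/d$. With probability $1-o(1)$ it has at least $z\ln n$ nodes in each of $X$ and $V\setminus X$. It then contains $X\oplus e'$ for at least $2^{z\ln n}-1$ other $d$-sets $e'$.

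Given that the label of $X$ is at least $1/\ln n$, and given its value, each of these sets is independently a rival with probability at least $r/\ln n$. So one of them is a rival with probability $1-o(1)$. For all but an $o(1)$ fraction of hypergraphs, labels and targets, a $\rho$-random set thus contains a member of $\mathcal J(X)$ with probability greater than $1/2$. This forces $q(\mathcal J(X))<\rho$, which proves (8).

*Blind designs.* At density $a=(\ln2)/d$ we have $\psi=(\ln2)^2/d$ and $\varphi=\Theta(\ell_j/d)$. By concavity, also $\varphi\ge(j/d)\ln2$. The constant sequence therefore has

$$\tau_{\mathbf a}(X)\le T_r+O(d\ln\ln n).$$

For every density, $\varphi(a;d,d)\le\ln2$ and $\psi(a;d)\le(\ln2)^2/d$. So every sequence has $\tau_{\mathbf a}(X)\ge T_r-O(d\ln\ln n)$. Since $R=o(T_r)$, Theorem 3.4 proves (i), and proves (ii) for blind designs.

*All designs.* Fix a design with $\lfloor(1-\delta)T_r\rfloor\le n$ tests. Let $Y$ be the number of distinct result vectors among the edges of $G_r$. The best success probability is $Y/|E|$.

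The law of $G_r$ is invariant under permutations of $V$, so randomly permuting the design does not change $\mathbb EY$. The blind case thus gives $\mathbb EY=o(N)$, uniformly over designs.

Now $Y$ is a sum of independent indicators, one for each possible result vector. For fixed $\varepsilon>0$, the Chernoff bound gives $\Pr(Y>\varepsilon N)\le\exp(-\varepsilon N)$. There are at most $2^{n^2}$ designs, and $N\ge n^3$. A union bound completes the proof. ∎

For example, let $d=n^\vartheta$ and $r=\exp(-d^\beta)$ with $0<\beta<1$. The number of infections and, to first order, the entropy are those of the uniform prior on all $d$-sets. Yet the second term of (1) is multiplied by $1-\beta$.

## 7 Conclusion and Future Work

We determined the cost of blind non-adaptive and semi-non-adaptive group testing under a general prior. The two terms of the classical threshold become two properties of the target edge: its completion costs and its erasure exponent. For islands and for random hypergraphs, the resulting threshold is optimal over all non-adaptive designs.

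Several questions remain. We have not characterized, for every prior, the best design that uses the identities of the nodes. Our additive error hides savings below $u\sqrt{\log n}$ tests. With noisy tests, the erasure problem should be replaced by one with soft information about each node. Finally, our decoder searches through the edges, and it would be useful to know which succinctly described priors admit efficient decoding at the same threshold.
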